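\documentclass[11pt,a4paper]{article}
\usepackage[vmargin=30mm,hmargin=33mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,framed,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\noindent{\LARGE\textbf{Synchronous Counting\\[2mm] at the Speed of Consensus}}

\bigskip
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\paragraph{Abstract.}
In \emph{synchronous $C$-counting}, the $n$ nodes of a complete network share a clock pulse and must agree on a round number modulo $C$, from any initial state and despite up to $f$ Byzantine nodes. The task is at least as hard as consensus, so deterministic algorithms need $n>3f$ nodes and $f+1$ rounds. Earlier algorithms for general $f$ meet the time bound only up to a constant factor.

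We determine the stabilisation time to within two rounds. For all $n>3f$, a deterministic finite-state algorithm stabilises in $k+3$ rounds, where $k\le f$ is the number of nodes that actually fail. The optimal time $k+1$ is attained with finitely many states if $n\ge 6f$, and with unbounded memory for all $n>3f$. These finite-state algorithms store exponentially many bits. For $C=2$ and $n>3f$, polynomially many bits suffice for $f+O(\sqrt f)$ rounds.

We then show that, for $C=2$, almost the same speed is possible with \emph{one bit} per node. With two states, the optimal stabilisation time is exactly $f+2$ whenever $n\ge(4f+1)(f+2)$. For every $0<\eps\le1$, two states also suffice for time $(1+\eps)f+2$ with only $O(f/\eps^3)$ nodes.

\section{Introduction}

\paragraph{Synchronous Counting.}
A common clock pulse divides time into rounds, but it does not number them. In the synchronous $C$-counting problem the nodes have to supply the numbers themselves. Each node is a state machine that sees the states of all nodes in every round. The initial states are arbitrary. After $t$ rounds, the \emph{stabilisation time}, the nodes must output a common value that increases by one modulo $C$ in each round.

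\paragraph{Byzantine Fault Tolerance.}
Up to $f$ nodes may be faulty, and a faulty node may show different states to different observers. We write $k\le f$ for the number of faulty nodes in a given execution. The algorithm knows $f$ but not $k$.

Dolev et al.~\cite{source} observed that a counter solves consensus in the same number of rounds. This gives the bounds $n>3f$ and $t\ge f+1$. In the opposite direction there is an obstacle. A consensus algorithm has a first round, whereas the nodes of a counter do not know when recovery began. A fault may strike in the middle of any subroutine and waste all the work done in it.

\paragraph{State of the Art.}
Dolev et al.\ asked how few states a deterministic counter can have, and how the number of states $s$ trades against time. They studied $f=1$ by computer search. Among their algorithms is one with $s=2$ and $t=4$ for $n\ge8$. For general $f$, the best published bounds that we know of are $O(f)$ rounds with $O(\log^2 f)$ state bits~\cite{lrs}, and $O(k+1)$ rounds~\cite{ll}. Two basic questions remain. Does self-stabilisation really cost a constant factor in time? Do two states suffice when $f>1$, and at what cost in time?

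\paragraph{Contributions.}
We answer both questions; see Table~\ref{tab:results}. All of our algorithms are deterministic.
\begin{enumerate}
\item \emph{Self-stabilisation costs at most two rounds.} For every $n>3f$ and every $C$, there is a finite-state counter that stabilises in time $k+3$. The lower bound is $k+1$. We meet it exactly if $n\ge6f$, or if memory is unbounded.
\item \emph{Having only two states costs exactly one round in a large network.} For $C=2$, no two-state algorithm stabilises in time $f+1$, whatever the value of $n$. A two-rule algorithm achieves $f+2$ for $n\ge(4f+1)(f+2)$, and four states achieve $f+1$ there.
\item \emph{Two states are compatible with linear resilience.} For $C=2$ and every fixed $\eps>0$, we obtain $s=2$, $n=O(f)$ and $t\le(1+\eps)f+2$ together. Here $s$ is optimal, $n$ is optimal up to a large constant factor, and the leading term of $t$ is within a factor $1+\eps$ of optimal.
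\end{enumerate}

\begin{table}[t]
\centering
\begin{tabular}{@{}lllll@{}}
\toprule
nodes & $C$ & state bits & time & reference\\
\midrule
$n>3f$ & $2$ & $O(f\log f)$ & $O(f)$ & \cite{dh}\\
$n>3f$ & any & $O(\log^2f+\log C)$ & $O(f)$ & \cite{lrs}\\
$n\ge8$, $f=1$ & $2$ & $1$ & $4$ & \cite{source}\\
\midrule
$n>3f$ & any & $n^{O(f)}\log C$ & $k+3$ & Theorem~\ref{thm:main}\\
$n\ge6f$ & any & $f^{O(f)}\log C$ & $k+1$ & Theorem~\ref{thm:six}\\
$n>3f$ & any & unbounded & $k+1$ & Theorem~\ref{thm:unbounded}\\
$n>3f$ & $2$ & $n^{O(1)}$ & $f+O(\sqrt f)$ & Theorem~\ref{thm:poly}\\
$n\ge(4f+1)(f+2)$ & $2$ & $1$ & $k+2$ & Theorems~\ref{thm:ring} and~\ref{thm:lower}\\
$n\ge cf/\eps^3$ & $2$ & $1$ & $(1+\eps)f+2$ & Theorem~\ref{thm:linear}\\
\bottomrule
\end{tabular}
\caption{Deterministic counters. Here $c$ is an absolute constant and $0<\eps\le1$.}\label{tab:results}
\end{table}

The first result rests on three ideas. A periodic schedule can be had for free, by running all of its shifts and adding up their outputs. Information gathering can be made to progress in \emph{every} window of rounds, by forbidding repeated relays only among the last $f+1$. Finally, the gathered information can be compressed in two rounds without forgetting which nodes caused a disagreement. Hence the adversary cannot spend the same faults again after a compression.

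\paragraph{Structure.}
Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:model} fixes the model. Sections \ref{sec:periodic} and~\ref{sec:trees} develop the first two ideas, and Section~\ref{sec:optimal} proves the bound $k+3$. Sections \ref{sec:two} and~\ref{sec:linear} treat two-state algorithms. They can be read directly after Section~\ref{sec:model}.

\section{Related Work}\label{sec:related}

\paragraph{Deterministic Counting.}
The first linear-time counters start a new consensus instance in every round~\cite{hdd,dh}. For $f=1$, the algorithm of Dolev and Hoch takes $13$ rounds, as reported in~\cite{source}. Lenzen, Rybicki and Suomela~\cite{lrs} reduced the state to $O(\log^2f)$ bits with $n>3f$. They split the nodes into two halves and use a counter in the healthier half to drive consensus. We follow this recursive pattern in Section~\ref{sec:linear}, but make all levels share the same bits. Lenzen and Rybicki~\cite{lr} obtained messages of $O(\log f)$ bits and left open whether $o(\log f)$ is possible. Theorem~\ref{thm:linear} gives one-bit messages, at the price of a constant factor in resilience. Lenzen and Loss~\cite{ll} introduced early stabilisation and achieved time $O(k+1)$. Their messages are much shorter than those in our $(k+3)$-round algorithm.

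\paragraph{Randomised Counting.}
With random bits, a constant number of states suffices for $n>3f$, but the known algorithms of this kind take exponential expected time when $f=\Theta(n)$~\cite{dw,source}. Shared coins give constant expected time with large states and private channels~\cite{bdh}.

\paragraph{Lower Bounds.}
The reduction from consensus~\cite[Lemma~1]{source} transfers the bounds $n>3f$~\cite{psl} and $t\ge f+1$~\cite{fl}. See Rybicki~\cite{ryb} for general $C$ and for linear lower bounds on approximate counting. An algorithm that tolerates $f$ faults also tolerates $k$, so no algorithm stabilises in time $k$ in all executions with at most $k$ faults. Our bound $k+1$ does not conflict with the bound $\min\{k+2,f+1\}$ for early stopping~\cite{drs}, because a counter need not know that it has stabilised. Theorem~\ref{thm:lower} extends the bivalency argument~\cite{at} by one round for two-state algorithms.

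\paragraph{Tools from Consensus.}
We use information-gathering trees~\cite{psl,bdds}, graded agreement~\cite{fm,bgp}, and rotating kings~\cite{bgp}. Chains of committees that copy each other's majority are due to Bar-Noy and Dolev~\cite{bd}. The use of committees as kings, which saves rounds, goes back to Berman and Garay~\cite{bg} and Coan and Welch~\cite{cw}. All of these algorithms assume a common starting round.

\section{Problem Formulation}\label{sec:model}

We write $[n]=\{0,\dots,n-1\}$ and assume $f\ge1$ and $C\ge2$.

\paragraph{Algorithms.}
An algorithm has a set $S$ of states, which is finite unless we say otherwise. Each node $i\in[n]$ has a transition function $A_i\colon S^n\to S$ and an output map $S\to\Z_C$. A node has no memory besides its state.

In a \emph{two-state algorithm}, $S=\{0,1\}$ and $C=2$. The output maps must then be bijections, so after renaming states the output of each node is its state. This is the setting of~\cite{source} with $s=2$.

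\paragraph{Executions.}
Let $F\subseteq[n]$ be the set of faulty nodes, with $k=|F|\le f$. At time $0$ the non-faulty nodes have arbitrary states. Round $r$ leads from time $r-1$ to time $r$. In this round each non-faulty node $i$ \emph{sees} a vector $u\in S^n$ and switches to $A_i(u)$. The vector agrees with the true states outside $F$. Its entries in $F$ are arbitrary and may depend on $i$.

\paragraph{Stabilisation.}
An execution \emph{stabilises in time $t$} if, for some $c$, all non-faulty nodes output $c+r \bmod C$ at every time $r\ge t$. An algorithm stabilises in time $t(k)$ if, for all $k\le f$, every execution with $k$ faulty nodes does.

\section{Periodic Algorithms}\label{sec:periodic}

It is convenient to design algorithms that follow a schedule. A \emph{periodic algorithm} with period $P$ has a state set $S_p$ for each \emph{phase} $p\in\Z_P$. Each node has transition functions $S_p^n\to S_{p+1}$ and output maps $S_p\to\Z_C$. An execution starts in an arbitrary phase $p$, which all nodes know, with arbitrary states from $S_p$. The round from phase $P-1$ to phase $0$ is the \emph{wrap}.

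Such an execution \emph{stabilises in time $t$} if from time $t$ on the non-faulty nodes have a common output, which increases by one in every wrap and is unchanged in all other rounds. Knowing the phase looks like a circular assumption, but it can be removed at no cost in time.

\begin{lemma}\label{lem:phase}
If a periodic algorithm stabilises in time $t(k)$, then there is a $C$-counting algorithm for the same $n$ and $f$, with state set $S_0\times\dots\times S_{P-1}$, that stabilises in time $t(k)$.
\end{lemma}
\begin{proof}
A node computes component $p+1$ of its new state by applying its transition function of phase $p$ to the components $p$ of the states that it sees. It outputs the sum of the outputs of its $P$ components.

For each $p$, follow the component that has index $p+r$ at time $r$. This is an execution of the periodic algorithm that starts in phase $p$ and has the same faulty nodes. All $P$ of these executions stabilise in time $t(k)$. In each round exactly one of them wraps, so the sum increases by one.
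\end{proof}

\section{Relay Trees}\label{sec:trees}

\paragraph{Relaying and Evaluating.}
A \emph{relay tree} is a rooted tree whose leaves, if it is finite, all have the same depth. Each vertex other than the root is labelled with a node. The children of a vertex have distinct labels, and every internal vertex has at least $2f+1$ children.

At any time, each node stores one value in each vertex of some depth $d$. A \emph{relay round} moves from depth $d$ to depth $d+1$. In the child of $\alpha$ with label $j$, a node stores the value that it sees node $j$ storing in $\alpha$.

Given values at depth $d$, we \emph{evaluate} the tree upwards. A vertex gets the value shared by a strict majority of its children, or $0$ if there is no such value. The value of the tree is that of its root.

A vertex is \emph{firm} if it is stored at some time of the execution and all non-faulty nodes then store the same value in it. A tree is \emph{decided at depth $d$} if every path from the root to depth $d$ contains a firm vertex. An assignment of values to the vertices of one depth is \emph{faithful} if it gives each firm vertex its stored value. In particular, the values stored by a non-faulty node are faithful.

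\begin{lemma}\label{lem:relay}
The following hold during a sequence of relay rounds.
\begin{enumerate}[noitemsep]
\item A vertex that is filled in one of these rounds and has a non-faulty label is firm.
\item If a vertex is firm with value $w$ and its children are filled, then a strict majority of them are firm with value $w$.
\item If the tree is decided at depth $d$, then it has one and the same value under all faithful assignments at all depths $d'\ge d$.
\end{enumerate}
\end{lemma}
\begin{proof}
A non-faulty node shows the same value to everybody. This gives the first claim. It also gives the second, since at most $f$ children have faulty labels. By induction from depth $d'$ upwards, every firm vertex therefore evaluates to its stored value under every faithful assignment. The topmost firm vertices meet all paths from the root to depth $d$, so they determine the value of the root.
\end{proof}

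\paragraph{Two Alternating Groups.}
If there are enough nodes, these tools already give the optimal time.

\begin{theorem}\label{thm:six}
For $n\ge6f$ and every $C$, there is a $C$-counting algorithm with $f^{O(f)}\log C$ state bits, up to a constant factor, that stabilises in time $k+1$.
\end{theorem}
\begin{proof}
Take disjoint groups $G_0$ and $G_1$ of $3f$ nodes each. For $j=0,1$, let $T_j$ be the tree of depth $f$ whose vertices are the sequences of at most $f$ distinct nodes of $G_j$. The label of a sequence is its last entry. Every internal vertex has at least $2f+1$ children.

We describe a periodic algorithm with period $2f$. All nodes perform $f$ relay rounds on $T_0$ and then $f$ relay rounds on $T_1$, with values in $\Z_C$. In the last round on a tree, a node evaluates it and stores the result in the root of the other tree, adding one at the wrap. Its output is always the value of its current tree. Once the current tree is decided, Lemma~\ref{lem:relay} shows that the outputs agree and the next root is firm. So the execution has stabilised.

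Let $G_j$ contain $k_j$ faulty nodes. Then any $k_j+1$ relay rounds on $T_j$ decide it. By symmetry, suppose that the execution starts with $a\ge1$ rounds left on $T_0$. If $a>k_0$, we are done by time $k_0+1$. Otherwise $k_1\le k-a<f$, and $T_1$ is decided by time $a+k_1+1\le k+1$. Now apply Lemma~\ref{lem:phase}.
\end{proof}

\paragraph{Sliding Trees.}
With $n=3f+1$ there is no room for two groups. We use the following trees instead. Let $\Sigma$ be the set of sequences of $f$ distinct nodes. For $\sigma\in\Sigma$, the vertices of the \emph{sliding tree} $T_\sigma$ are the sequences $j_1\dots j_d$ such that any $f+1$ consecutive entries of the concatenation $\sigma j_1\dots j_d$ are distinct. The label of such a vertex is $j_d$. Its \emph{tail} consists of the last $f$ entries of $\sigma j_1\dots j_d$.

Every vertex has $n-f$ children, so $T_\sigma$ is a relay tree when $n>3f$. Any $k+1$ consecutive entries include a non-faulty node. Hence
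\begin{equation}\label{eq:slide}
\text{any $k+1$ consecutive relay rounds decide a sliding tree,}
\end{equation}
regardless of the depth at which they start.

\begin{theorem}\label{thm:unbounded}
For $n>3f$ and every $C$, there is a $C$-counting algorithm with countably many states that stabilises in time $k+1$.
\end{theorem}
\begin{proof}
Fix $\sigma\in\Sigma$. A state assigns a bit to every vertex of the infinite tree $T_\sigma$, with finitely many ones. In each round a node relays every depth $d$ to depth $d+1$ and sets the root to $1$. It outputs, modulo $C$, the largest $d$ such that the bits at depth $d$ evaluate to $1$, or $0$ if there is none.

Regard the bits at each depth as a separate instance, which moves down by one level per round. By \eqref{eq:slide}, all instances that exist at time $0$ have common and constant values from time $k+1$ on. Only finitely many of these values are $1$. Indeed, in all but finitely many instances, the non-faulty nodes store only zeros at time $0$. Each later instance has a firm root with value $1$. Thus, from time $k+1$ on, the deepest instance with value $1$ exists and is always the same one for all non-faulty nodes. Its depth increases by one per round.
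\end{proof}

\section{Optimal Resilience with Finitely Many States}\label{sec:optimal}

Let $n>3f$. To keep the state finite, we have to cut the sliding trees back from time to time. Replacing a tree by its value would allow the adversary to start afresh with the same faulty nodes. We therefore also record the tails of the paths on which the nodes may still disagree. Those tails become the initial sequences $\sigma$ of new trees.

\paragraph{Grading.}
We use the standard two-round \emph{grading} of a value~\cite{fm,bgp}. In the first round, a node takes the value that it sees at least $n-f$ times, or $\bot$ if there is none. In the second round, it takes the smallest value other than $\bot$ that it sees at least $f+1$ times, or $0$ if there is none. It \emph{confirms} this value if it sees it at least $n-f$ times. Grading has two properties.
\begin{enumerate}[noitemsep,label=(G\arabic*)]
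\item If all non-faulty nodes start with $w$, then they hold $w$ after each round and confirm it.
\item If some non-faulty node confirms $w$, then all non-faulty nodes end with $w$.
\end{enumerate}
The first property is immediate. For the second, note that $2(n-f-k)>n-k$. So after the first round the non-faulty nodes hold at most one value other than $\bot$. If $w$ is confirmed, at least $n-2f\ge f+1$ of them hold it.

\paragraph{The Algorithm.}
We describe a periodic algorithm with period $f+3$. It uses a \emph{flag tree} $T_\sigma$ for each $\sigma\in\Sigma$, with values in $\{0,1\}$. It also uses one more sliding tree, the \emph{value tree}, with values in $\Z_C$. All trees are cut off at depth $f+1$, and each period uses fresh copies of them.

In phase $p\le f+1$ a node stores depth $p$ of every tree. In phase $f+2$ it stores the result of the first grading round for every leaf. Its output is $0$ if some flag tree evaluates to $1$, and otherwise it is the value of the value tree. In this evaluation $\bot$ is read as $0$. Figure~\ref{fig:main} gives the transitions.

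\begin{figure}[t]
\begin{framed}
\begin{enumerate}
\item Perform $f+1$ relay rounds on all trees.
\item Grade the value of every leaf of every tree. This takes two rounds, and the second one is the wrap. At its end, compute the following locally.
\begin{itemize}[noitemsep,label=$\cdot$]
\item A leaf is \emph{certified} with $w$ if $w$ was confirmed for it. An internal vertex is certified with $w$ if a strict majority of its children are.
\item A leaf is \emph{open} if no vertex on the path from the root to it, inclusive, is certified.
\item The new root of flag tree $T_\sigma$ is $1$ if some open leaf of some tree has tail $\sigma$. Otherwise it is $0$.
\item The new root of the value tree is one plus the output obtained from the graded leaf values.
\end{itemize}
\end{enumerate}
\end{framed}
\vspace{-4mm}
\caption{One period of the algorithm for $n>3f$.}\label{fig:main}
\end{figure}

\begin{lemma}\label{lem:compress}
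Suppose that an execution contains both rounds of Step~2.
\begin{enumerate}[noitemsep]
\item If a leaf is open at a non-faulty node, then the path to it contains no firm vertex.
\item The new root of the value tree is firm, or the new root of some flag tree is firm with value $1$.
\end{enumerate}
\end{lemma}
\begin{proof}
By (G1), all non-faulty nodes certify each firm leaf with its stored value. By Lemma~\ref{lem:relay}.2 and induction, the same holds for every firm vertex. This proves the first claim.

For the second claim, let each non-faulty node evaluate the trees from its graded leaf values. Call a vertex \emph{disputed} if two non-faulty nodes obtain different values for it. If some non-faulty node certifies a vertex with $w$, then (G2) and induction show that all non-faulty nodes evaluate it to $w$. Hence no non-faulty node certifies a disputed vertex.

If the new root of the value tree is not firm, then the root of some old tree is disputed. A disputed internal vertex has a disputed child, so there is a path of disputed vertices from this root to a leaf. That leaf is open at \emph{every} non-faulty node. If $\sigma$ is its tail, they all set the new root of flag tree $T_\sigma$ to $1$.
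\end{proof}

\begin{theorem}\label{thm:main}
For $n>3f$ and every $C$, there is a $C$-counting algorithm with $n^{O(f)}\log C$ state bits that stabilises in time $k+3$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:phase}, it suffices to show that the periodic algorithm stabilises in time $k+3$.

Suppose first that at some time all trees are decided at the current depth. We claim that the execution is stable from then on. By Lemma~\ref{lem:relay}.3, the outputs agree and stay constant during the remaining relay rounds. By (G1), the leaf values after each grading round are faithful, so they give the same output. By Lemma~\ref{lem:compress}.1, no leaf is open. After the wrap, all flag roots are therefore firm with value $0$, and the value root is firm with the old output plus one. All trees are then decided at depth $0$, and the claim follows by induction.

If the execution starts in phase $f+2$, it is in phase $0$ at time $1$. By \eqref{eq:slide}, all trees are decided by time $k+2$. Otherwise the execution starts with some number $a\ge0$ of relay rounds, followed by both rounds of Step~2. If $a\ge k+1$, all trees are decided by time $k+1$.

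So let $a\le k$, and consider the new trees created at time $a+2$. Put $d=k+1-a$, so that $1\le d\le f+1$. These trees reach depth $d$ at time $k+3$.

We show that every flag tree $T_\sigma$ is decided at depth $d$. If no non-faulty node sets its root to $1$, the root is firm. Otherwise $\sigma$ is the tail of a leaf that is open at some non-faulty node. The path to that leaf has no firm vertex, so by Lemma~\ref{lem:relay}.1 the last $a$ entries of $\sigma$ are faulty. Now take any vertex $j_1\dots j_d$ of the new tree $T_\sigma$. Those $a$ entries and $j_1,\dots,j_d$ are $k+1\le f+1$ consecutive entries of $\sigma j_1\dots j_d$, so they are distinct. Thus one of $j_1,\dots,j_d$ is non-faulty, and the corresponding vertex is firm.

Finally, apply Lemma~\ref{lem:compress}.2. If the value root is firm, all trees are decided at time $k+3$. Otherwise some flag root is firm with value $1$. Then all non-faulty nodes output $0$ from time $a+2$ until the trees reach depth $f+1$, and at that depth all trees are decided by \eqref{eq:slide}. In both cases the execution stabilises in time $k+3$.
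\end{proof}

\paragraph{Polynomial States.}
Lemma~\ref{lem:phase} also combines well with the committee technique of~\cite{bg,cw}. We use the theorem of Garay and Moses~\cite{gm}: binary consensus among more than $3h$ nodes with at most $h$ Byzantine faults can be solved deterministically in $h+1$ rounds, with polynomial communication and computation.

\begin{theorem}\label{thm:poly}
For $n>3f$, there is a $2$-counting algorithm with $n^{O(1)}$ state bits that stabilises in time $f+O(\sqrt f)$.
\end{theorem}
\begin{proof}
Let $g=\lceil\sqrt{f+1}\,\rceil$, and write $f+1=b_1+\dots+b_g$ with $1\le b_j\le g$. Choose disjoint committees of sizes $3b_j-2$. They have at most $3f+1$ members in total. For some $j$, committee $j$ has fewer than $b_j$ faulty members.

Each node holds and outputs a bit, with $\bot$ read as $0$. A period consists of one stage for each committee $j$. First, all nodes grade their bits. Then committee $j$ spends $b_j$ rounds on consensus, with $h=b_j-1$ and the graded bits as inputs. Its messages are made part of the states, and all nodes keep their graded bits meanwhile. In one last round, each node that did not confirm its bit adopts the majority of the committee's decisions. All bits are flipped at the wrap.

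By (G1), a stage preserves agreement. By (G2) and the validity of consensus, the stage of a committee with fewer than $b_j$ faults creates agreement. The period is $f+1+3g$, and a stage has at most $g+3$ rounds. So such a stage is run in full by time $f+4g+4$. Now apply Lemma~\ref{lem:phase}.
\end{proof}

\section{The Stabilisation Time with Two States}\label{sec:two}

From now on $C=2$.

\paragraph{Upper Bound.}
Let $L$ be the odd one of $f+1$ and $f+2$. Choose disjoint committees $K_c$, for $c\in\Z_L$, of $4f+1$ nodes each. We close the committee chain of~\cite{bd} into a ring and add a rule that merges the values circulating in it; see Figure~\ref{fig:ring}. Nodes outside the committees act like members of $K_0$, and their states are ignored.

\begin{figure}[t]
\begin{framed}
\begin{enumerate}
\item If, for some bit $b$, more than $L/2$ committees are each seen to have at least $3f+1$ members in state $b$, switch to $1-b$.
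\item Otherwise, switch to the complement of the majority seen in $K_{c-1}$.
\end{enumerate}
\end{framed}
\vspace{-4mm}
\caption{The two-state algorithm for a node of committee $K_c$.}\label{fig:ring}
\end{figure}

\begin{theorem}\label{thm:ring}
For $n\ge(4f+1)(f+2)$, there is a two-state algorithm that stabilises in time $k+2$, and a four-state algorithm that stabilises in time $k+1$.
\end{theorem}
\begin{proof}
Suppose that some non-faulty node applies Rule~1 with bit $b$ in round $r$. Then more than $L/2$ committees each have at least $2f+1$ non-faulty members in state $b$. Every node sees majority $b$ in these committees, so nobody applies Rule~1 with $1-b$. Under either rule, the non-faulty members of their successors switch to $1-b$. In round $r+1$ all non-faulty nodes therefore apply Rule~1 with $1-b$. They keep applying Rule~1, and the execution stabilises in time $r+1$.

It remains to treat the case in which only Rule~2 is used in rounds $1,\dots,k+1$. Fix $c$, and consider the majorities seen in $K_{c-k},\dots,K_c$ in rounds $1,\dots,k+1$, respectively. These $k+1\le L$ committees are distinct, so one of them has no faulty member. All nodes see the same majority in it. Then the non-faulty members of the next committee agree, so all nodes see the same majority there as well, and so on. Hence in round $k+1$ all non-faulty nodes see the same majority in $K_c$, for every $c$. At time $k+1$ the non-faulty members of each committee agree. Since $L$ is odd, all non-faulty nodes apply Rule~1 with the same bit in round $k+2$.

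For four states, update one bit by Rule~2 alone. Set a second bit, the output, to the complement of the majority of the $L$ committee majorities. From round $k+1$ on, all non-faulty nodes see the same vector of committee majorities. This vector is rotated and complemented in each round, so the output alternates.
\end{proof}

\begin{remark}
If $n=(4f+1)L$ and the committees are the residue classes modulo $L$, the two-state algorithm is \emph{cyclic} in the sense of~\cite{source}. For $f=1$ it stabilises in three rounds on $15$ nodes.
\end{remark}

\paragraph{Lower Bound.}
The extra round is necessary for every $n$ and every $k$.

\begin{theorem}\label{thm:lower}
Consider any two-state counting algorithm that tolerates $f\ge1$ faults. For every $k\le f$, some execution with at most $k$ faulty nodes does not stabilise in time $k+1$.
\end{theorem}
\begin{proof}
We have $n>3f$, so $n\ge k+2$. Write $A(u)=(A_0(u),\dots,A_{n-1}(u))$ for $u\in\{0,1\}^n$. The fault-free execution from $u$ stabilises. Hence there is $\varphi(u)\in\Z_2$ such that all entries of $A^r(u)$ equal $\varphi(u)+r$ for large $r$. We have $\varphi(A(u))=\varphi(u)+1$, so $\varphi$ is not constant.

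Call $(u,v)$ a \emph{critical pair at $q$} if $u$ and $v$ differ only in coordinate $q$ and $\varphi(u)\ne\varphi(v)$. Start with any critical pair $(u^0,v^0)$, say at $q_0$. Given $(u^j,v^j)$, change $A(u^j)$ into $A(v^j)$ one coordinate at a time. Some step of this walk is a critical pair $(u^{j+1},v^{j+1})$, say at $q_{j+1}$.

Let $F=\{q_0,\dots,q_{k-1}\}$. For $j<k$, the faulty nodes can show $u^j$ to some nodes and $v^j$ to the others. By induction, both $y=u^k$ and $y'=v^k$, restricted to the nodes outside $F$, can occur at time $k$.

Suppose that all executions with faulty set $F$ stabilise in time $k+1$. There are at least two non-faulty nodes, and they can be shown different vectors. So $A_i(z)$ has one value for all $i\notin F$ and all $z$ that agree with $y$ outside $F$. The execution may continue with $y,A(y),A^2(y),\dots$, so this value is $\varphi(y)+1$. In the same way, $A_i(z)=\varphi(y')+1$ whenever $i\notin F$ and $z$ agrees with $y'$ outside $F$. The two values differ.

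Now start a new execution from $y$, in which only $q=q_k$ is faulty. As long as the nodes outside $F\cup\{q\}$ have the states given by $y$, node $q$ can choose the next state of each of them, by showing it $y_q$ or $y'_q$. It can thus keep their states fixed forever. There is at least one such node, so this execution never stabilises, a contradiction.
\end{proof}

\section{Two States with Linear Resilience}\label{sec:linear}

The ring has $\Theta(f^2)$ nodes. We now reduce this to $O(f)$. We first build a \emph{timer} from one-bit nodes, which stores a round number as a codeword. We then use several timers to schedule agreement. We have not optimised the constants.

\subsection{The Timer}

\paragraph{Blocks.}
Let $1/\lambda$ and $m\ge2^9/\lambda$ be powers of two, with $\lambda\le1$. Halve the interval $[m]$ of \emph{positions} repeatedly. This gives a complete binary tree of \emph{blocks}, whose leaves have size $2^9/\lambda$.

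There are two \emph{layers}. Each has three one-bit nodes at every position: a \emph{marker}, a \emph{digit} and a \emph{king}. So the timer has $6m$ nodes. A block of height $h$ uses the nodes of layer $h\bmod2$ at its positions. Thus every node is shared by many blocks.

Let $e_B=|B|/64$, and let $k_B$ be the number of faulty nodes, in both layers, at the positions of block $B$. We call $B$ \emph{sound} if $k_B\le e_B$, and \emph{good} if $k_B\le2^{-10}\lambda|B|$. A good leaf has no faulty nodes. A good internal block has two sound children, and at least one of them is good.

\paragraph{Patterns.}
The period of $B$ is $P_B=\lambda|B|$, except that the root has period $m$. For $\tau\in\Z_{P_B}$, choose distinct words $H_B(\tau)$ of the Hadamard code of length $|B|$. Any two are at distance $|B|/2=32e_B$. In \emph{pattern $\tau$}, the digits of $B$ spell $H_B(\tau)$, the markers in its left half are $1$, and those in its right half are $0$.

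From the vector that it sees, a node computes the index $\tau_B$ of a codeword nearest to the digits of $B$. It also computes
\[
\delta_B=(\text{number of left markers in state }0)+(\text{distance of the digits from }H_B(\tau_B)).
\]
Let $\Delta_B$ be the same quantity computed from the true states of the non-faulty nodes alone. If $B$ is sound, every non-faulty node has
\begin{equation}\label{eq:views}
\Delta_B\le\delta_B\le\Delta_B+e_B.
\end{equation}
If also $\Delta_B\le6e_B$, then they all obtain the same $\tau_B$. Indeed, each of them sees the digits within distance $7e_B$ of the codeword that attains $\Delta_B$. We say that $B$ \emph{runs} if $\Delta_B=0$.

\paragraph{Rules.}
A node sees $B$ as
\begin{itemize}[noitemsep]
\item \emph{triggered} if $B$ is a leaf, or some child $D$ has $\delta_D\le e_D$ and $\tau_D=0$;
\item \emph{active} if $B$ is a leaf, or $\delta_B\le6e_B$, or some child $D$ has $\delta_D\le2e_D$.
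\end{itemize}
A node of the timer is \emph{governed} by the largest block that uses it and that it sees as active. It then follows Figure~\ref{fig:timer}. If there is no such block, it switches to $0$. A block is \emph{free} in a round if no non-faulty node sees any of its proper ancestors in the same layer as active.

\begin{figure}[t]
\begin{framed}
A king switches to $1$ if $\delta_B\le4e_B$, and to $0$ otherwise. Markers and digits act as follows.
\begin{enumerate}
\item If $\delta_B\le3e_B$, follow pattern $\tau_B+1$.
\item Otherwise, if $B$ is triggered, follow pattern $0$.
\item Otherwise, digits and right markers follow pattern $\tau_B+1$. A left marker
\begin{itemize}[noitemsep,label=$\cdot$]
\item switches to $0$ if $\delta_B>5e_B$;
\item else keeps its state if $\tau_B$ is even;
\item else copies the king at position number $\tau_B$ of $B$.
\end{itemize}
\end{enumerate}
\end{framed}
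\vspace{-4mm}
\caption{The transition of a node governed by block $B$.}\label{fig:timer}
\end{figure}

\begin{lemma}\label{lem:persist}
Let $B$ be sound and free in a round, and let $\Delta_B\le2e_B$ before it. Then $B$ runs after the round, and $\tau_B$ has increased by one.
\end{lemma}
\begin{proof}
By \eqref{eq:views}, all non-faulty nodes see $\delta_B\le3e_B$ and the same $\tau_B$. So $B$ governs all of its non-faulty nodes, and Rule~1 applies.
\end{proof}

The next lemma allows the levels to share nodes. It shows that small blocks cannot imitate a large one.

\begin{lemma}\label{lem:fake}
Let $B$ be good and free in a round in which no non-faulty marker governed by $B$ switches to $1$. Then $\Delta_B>6e_B$ after the round.
\end{lemma}
\begin{proof}
Here and below, switching to $1$ includes staying in state $1$. Call a block $D\subseteq B$ \emph{heavy} if $k_D>|D|/128$. The maximal heavy blocks are disjoint, so heavy blocks cover at most $128k_B\le|B|/8$ positions.

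A non-faulty left marker of $B$ that switches to $1$ is governed by a block $D$ inside the left half of $B$. Suppose that $D$ is not heavy. Then $D$ and its children are sound. The marker saw $\delta_D\le5e_D$ or saw $D$ as triggered. By \eqref{eq:views}, all non-faulty nodes see $D$ as active.

Let $\mathcal D$ consist of the maximal blocks among these non-heavy blocks $D$. They are disjoint. A non-faulty marker in the right half of some $D\in\mathcal D$ is not governed by a smaller block, since it sees $D$ as active. If it is governed by $D$, it switches to $0$. Hence every non-faulty left marker of $B$ that switches to $1$ lies in a heavy block or in the left half of a block of $\mathcal D$. There are at most $|B|/8+|B|/4$ such markers. After the round, therefore,
\[
\Delta_B\ge|B|/2-3|B|/8-k_B>6|B|/64.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:resolve}
Let $B$ be a good internal block. Suppose that for at least $2k_B+4$ consecutive rounds, $B$ is free and no non-faulty node sees it as triggered. Then after these rounds, $B$ runs or $\Delta_B>6e_B$.
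\end{lemma}
\begin{proof}
Each of the two outcomes persists during these rounds, by Lemmas \ref{lem:persist} and~\ref{lem:fake}. Suppose that neither ever occurs. By Lemma~\ref{lem:fake}, in every round some non-faulty marker governed by $B$ switches to $1$, and so it sees $\delta_B\le5e_B$. Then all non-faulty nodes see $\delta_B\le6e_B$ and the same $\tau_B$. Thus $B$ governs all of its non-faulty nodes, and the non-faulty digits follow pattern $\tau_B+1$. It follows that $\tau_B$ increases by one per round. Moreover, after the first round $\Delta_B$ is just the number of non-faulty left markers in state $0$.

After the first round there are $k_B+1$ successive pairs of rounds in which $\tau_B$ is first even and then odd. Since $2k_B+2\le P_B$, their second rounds consult distinct kings. Choose a pair whose king is non-faulty.

If this king switches to $1$ in the first round, then $\Delta_B\le4e_B$ before that round. All non-faulty nodes see $\delta_B\le5e_B$, so no left marker changes from $1$ to $0$. In the second round they again see $\delta_B\le5e_B$. All non-faulty left markers switch to $1$, and $B$ runs, a contradiction.

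If the king switches to $0$, then $\Delta_B>3e_B$ before the first round. Nobody applies Rule~1, so no left marker changes from $0$ to $1$. In the second round, again nobody applies Rule~1. All non-faulty markers of $B$ switch to $0$, which is also a contradiction.
\end{proof}

\begin{lemma}\label{lem:start}
Let $B$ be good. Suppose that for $4\lambda|B|$ consecutive rounds, no non-faulty node sees any proper ancestor of $B$ as active. Then $B$ runs after these rounds.
\end{lemma}
\begin{proof}
We use induction on the height. A good leaf has no faults and is always triggered, so it runs after one round and keeps running.

Let $B$ be internal and put $\ell=\lambda|B|\ge2^{10}$. Both $B$ and its children are sound and free throughout. By Lemma~\ref{lem:persist}, each of them keeps running once it runs. Note also that $\ell/4-1\ge2k_B+4$.

First we show that $B$ or one of its children runs after $\ell/4+2\ell$ rounds. If in one of these rounds a non-faulty node sees $\delta_D\le2e_D$ for a child $D$, then $D$ runs by Lemma~\ref{lem:persist}. Otherwise $B$ is never seen as triggered in these rounds. By Lemma~\ref{lem:resolve}, after $\ell/4$ rounds either $B$ runs or $\Delta_B>6e_B$. In the latter case this inequality persists, so no non-faulty node sees $B$ as active in the next $2\ell$ rounds. By induction, the good child then runs.

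Now suppose that a child runs from time $r$ on. Say that a child \emph{fires} in a round if it causes some non-faulty node to see $B$ as triggered. After its first firing, a child runs. Its later firings then occur exactly every $\ell/2$ rounds and are seen by all non-faulty nodes.

The running child fires, visibly to all, in rounds $r_1$ and $r_1+\ell/2$ for some $r<r_1\le r+\ell/2$. Either the other child does not fire strictly between these rounds, or it fires in some round $r_2$ between them and again in round $r_2+\ell/2$. In the second case, one of the two gaps between $r_2$, $r_1+\ell/2$ and $r_2+\ell/2$ is at least $\ell/4$. In both cases there is a round $r^*\le r+3\ell/2$ in which all non-faulty nodes see $B$ as triggered, and which follows at least $\ell/4-1$ rounds without a firing.

By Lemma~\ref{lem:resolve}, just before round $r^*$ either $B$ runs or $\Delta_B>6e_B$. In the latter case all non-faulty markers and digits of $B$ apply Rule~2, and $B$ runs. The total time is at most $\ell/4+2\ell+3\ell/2<4\ell$.
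\end{proof}

We say that a node \emph{reads} the timer if it sees $\delta_B\le m/64$ for the root $B$. The \emph{reading} is then $\tau_B\in\Z_m$. The root has no ancestors, so Lemmas \ref{lem:persist} and~\ref{lem:start} give the following.

\begin{lemma}\label{lem:timer}
Suppose that a timer has at most $m/64$ faulty nodes. Once some non-faulty node reads it, all non-faulty nodes read it in all later rounds, with a common reading that increases by one per round. If it has at most $2^{-10}\lambda m$ faulty nodes, they all read it from round $4\lambda m+1$ on.
\end{lemma}

\subsection{From Timers to a Counter}

\begin{theorem}\label{thm:linear}
There is an absolute constant $c$ such that, for all $0<\eps\le1$ and $n\ge cf/\eps^3$, there is a two-state algorithm that stabilises in time $(1+\eps)f+2$.
\end{theorem}
\begin{proof}
For $f<2^{24}/\eps^3$, use Theorem~\ref{thm:ring}. Otherwise choose powers of two $m$, $1/\lambda$ and $\beta$ with
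\[
64f\le m<128f,\qquad 2^{11}/\eps\le1/\lambda<2^{12}/\eps,\qquad 8/\eps\le\beta<16/\eps.
\]
Then $m\ge2^9/\lambda$, and $\beta$ divides $m$. Put $N=16/\lambda$ and $b=\beta-1$. We use the following disjoint sets of nodes:
\begin{itemize}[noitemsep]
\item a \emph{core} $W$ of $6f+1$ nodes;
\item $N$ timers with parameters $m$ and $\lambda$, in a fixed order;
\item for each timer, $m/\beta$ \emph{chains} numbered from $0$, each a sequence of $b$ groups of $2b-1$ nodes.
\end{itemize}
This takes $O(f/\eps^2)$ nodes. Figure~\ref{fig:linear} gives the rules.

\begin{figure}[t]
\begin{framed}
\begin{enumerate}
\item Any node that sees at least $5f+1$ core nodes in the same state $x$ switches to $1-x$. The remaining rules apply only if this one does not.
\item A core node that sees at least $4f+1$ core nodes in the same state $x$ switches to $1-x$. Otherwise, it considers the first timer that it reads. If there is one and its reading is $\beta j+b$, the node switches to the complement of the majority in the last group of chain $j$ of that timer. In all other cases it flips its own state.
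\item A node in a chain switches to the complement of the majority in the previous group. For the first group, the previous group is $W$.
\item Timer nodes follow the timer rules. All other nodes switch to $0$.
\end{enumerate}
\end{framed}
\vspace{-4mm}
\caption{The two-state algorithm with linear resilience.}\label{fig:linear}
\end{figure}

Suppose that some non-faulty node applies Rule~1 in round $r$. Then at least $4f+1$ non-faulty core nodes are in state $x$, so all non-faulty core nodes switch to $1-x$. From round $r+1$ on, all non-faulty nodes apply Rule~1, and the execution stabilises in time $r+1$. Put
\[
R=\beta\bigl(\lfloor f/b\rfloor+2N+3\bigr).
\]
Our choices give $f/b\le\eps f/7$, $\beta(2N+3)\le2^{22}/\eps^2\le\eps f/4$ and $4\lambda m\le\eps f/4$. Hence $R\le m$ and $4\lambda m+R\le(1+\eps)f$. We may thus assume that no non-faulty node applies Rule~1 up to round $4\lambda m+R$. It then suffices to show that the non-faulty core nodes agree at some time up to $4\lambda m+R$, since everybody applies Rule~1 in the next round.

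\emph{Finding a good stage.} Every timer has at most $f\le m/64$ faulty nodes, and one has at most $f/N\le2^{-10}\lambda m$. Consider the $R$ rounds after time $4\lambda m$. By Lemma~\ref{lem:timer}, each non-faulty node reads some timer in all of them. Call a round \emph{irregular} if in it some timer is read by a non-faulty node for the first time. There are at most $N$ irregular rounds. In each stretch between them, all non-faulty nodes consider the same timer and have the same reading.

A \emph{stage} consists of $\beta$ consecutive rounds of such a stretch with readings $\beta j,\dots,\beta j+b$. It uses chain $j$ of that timer. At most $2\beta(N+1)$ of the $R$ rounds lie outside stages, so there are more than $f/b$ stages. They use distinct chains because $R\le m$. Hence some stage uses a chain with fewer than $b$ faulty nodes.

\emph{A good stage creates agreement.} Define the \emph{value} of a node at time $r$ as its state plus $r$, modulo $2$. In terms of values, Rules 2 and~3 copy instead of complementing. In the first round of the stage, the first group of the chain looks at $W$. In its $i$th round, for $2\le i\le b$, group $i$ looks at group $i-1$. In the last round the core looks at group $b$. Every group has a non-faulty majority, and some group has no faulty member. As in Theorem~\ref{thm:ring}, all non-faulty core nodes obtain the same value from the chain.

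If no non-faulty core node sees $4f+1$ equal core values during the stage, they all adopt this value. Otherwise consider the first round in which one does, say for value $x$. No non-faulty core node has changed its value earlier in the stage. So at least $3f+1$ of them had value $x$ when the stage began. These form a majority of $W$, and hence the chain delivers $x$. They also keep value $x$, because as long as they do, nobody can see $4f+1$ core nodes with the opposite value. In the last round, every non-faulty core node therefore takes value $x$.
\end{proof}

\section{Conclusions}

At optimal resilience, deterministic counting takes at most two rounds more than consensus, for any number of actual faults. With enough nodes, a single bit per node brings the time within one round of consensus, and that round cannot be saved. With a linear number of nodes, a single bit brings it to $(1+\eps)f+2$.

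Three gaps remain. For $3f<n<6f$, we do not know whether finitely many states can always achieve time $f+1$. By Theorem~\ref{thm:unbounded}, a better lower bound would have to use the finiteness of the state set. We also do not know whether time $f+O(1)$ is possible for $n=3f+1$ with polynomially many state bits. Finally, the smallest network in which two states suffice has $\Theta(f)$ nodes by Theorem~\ref{thm:linear}, but its exact size is known only for $f=1$, where it is six~\cite{source}.

\end{document}
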